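\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\numberwithin{equation}{section}

\title{Saturation of inexact warped resolvent iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much relative errors can slow down the explicit inexact warped resolvent algorithm of Marcavillaca and Rold\'an on affine monotone inclusions, without assuming metric subregularity. Let $\rho$ be the combined size of the warping and of the tolerance. Without a cocoercive term, the algorithm inherits the rates of the exact iteration up to $n^{-(1-\rho^2)/2}$, and this exponent is optimal. With a cocoercive term, no polynomial rate survives, however small the tolerance. Even from a point where the exact iteration converges geometrically, the error can decay like a power of $1/\log n$. We show that nothing worse can happen and that the critical power is
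$\frac12\log_2\frac{(1-\varepsilon)(1-\rho^2)}{\varepsilon\rho^2}$,
where $\varepsilon$ is the step-size divided by twice the cocoercivity constant. Logarithmic decay already occurs for the inexact Condat--V\~u method on a linearly constrained least squares problem. Finally, we show that moving the forward evaluation to the previous uncorrected point restores polynomial rates with no additional operator evaluation.
\end{abstract}

\maketitle

\section{Introduction}
Resolvents are often approximated because evaluating them means solving a large linear system. In inverse problems such as tomography, the underlying operator does not have closed range. There is then no error bound, and the speed of an iterative method depends on the smoothness of the solution \cite{EHN}. We study what inexact resolvents do to this speed in the following setting.

\begin{pro}\label{pro:main}
Let $\HH$ be a real Hilbert space, let $A\colon\HH\to2^\HH$ be maximally monotone with affine graph, and let $C\colon\HH\to\HH$ be affine and cocoercive. The problem is to
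\begin{equation}
\text{find } x\in\HH \text{ such that } 0\in Ax+Cx.
\end{equation}
Its solution set $\mathcal S$ is supposed to be nonempty.
\end{pro}

Given a metric $S$ and a step-size $\gamma$, the exact forward-backward (FB) iteration is
\begin{equation}\label{eq:exact}
\hat x_0=x_0,\qquad(\forall n\in\N)\quad \hat x_{n+1}=(S+\gamma A)^{-1}(S\hat x_n-\gamma C\hat x_n).
\end{equation}
It includes the proximal point, Chambolle--Pock \cite{CP} and Condat--V\~u \cite{Condat,Vu} methods. For Problem~\ref{pro:main} it converges strongly to the projection $x^*$ of $x_0$ onto $\mathcal S$ \cite{BBR}. It also exploits any amount of smoothness. If $G$ is the linear part of the iteration map and $x_0-x^*\in\ran(\id-G)^m$, then $\|\hat x_n-x^*\|=O(n^{-m/2})$; see \cite{BS} for results of this type.

Marcavillaca and Rold\'an \cite{MR} combined the warped resolvents of \cite{BC20,Gis} with the relative-error criterion of Solodov and Svaiter \cite{SS}. Their explicit method, recalled in Algorithm~\ref{alg:main}, depends on two numbers. The first is $\rho=\zeta+\gamma\sigma$, where $\zeta$ measures the warping and $\sigma$ is the tolerance. The second is $\varepsilon=\gamma/(2\beta)$, where $\beta$ is the cocoercivity constant. They prove weak convergence if $\varepsilon+\rho^2<1$, and linear convergence under metric subregularity. In both respects the method behaves like \eqref{eq:exact}. However, one of their applications is computed tomography, and the Radon transform does not have closed range. This leads to our question: \emph{if \eqref{eq:exact} converges fast from $x_0$, how slow can the inexact iteration be from the same point?}

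The answer depends on the presence of the cocoercive term.
\begin{enumerate}
\item If $C=0$, polynomial rates are inherited up to $n^{-(1-\rho^2)/2}$ (Theorem~\ref{teo:poly}). This exponent is optimal, even for the Radon transform and for each smooth starting point outside $\mathcal S$ (Theorem~\ref{teo:polylow} and Section~\ref{sec:CP}).
\item If $C\neq0$, the rate $(\log n)^{-b}$ is inherited for every $b<\vartheta$, where
\begin{equation}\label{eq:theta}
\vartheta=\frac12\log_2\frac{(1-\varepsilon)(1-\rho^2)}{\varepsilon\rho^2}
\end{equation}
(Theorem~\ref{teo:log}). For every $b>\vartheta$, there is an instance on which the exact error is a multiple of $2^{-n}$ and the inexact error is at least of order $(\log n)^{-b}$ (Theorem~\ref{teo:loglow}). All the errors in this instance are multiples of one fixed vector.
\end{enumerate}
The second statement is our main result. It is caused by the point at which $C$ is evaluated, and changing that point restores polynomial rates (Theorem~\ref{teo:fix}).

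The closest earlier results concern other quantities or other hypotheses. Monteiro and Svaiter \cite{MS} bound the best and the ergodic residuals of relative-error methods, with orders that do not depend on the tolerance. Linear rates for the iterates are obtained under error bounds in \cite{MR,Roc,SS}. Weak convergence of relative-error splitting methods is proved in \cite{ALN,EY}, and residual rates under prescribed absolute errors in \cite{BCP,LFP}. We borrow the word \emph{saturation} from regularization theory \cite{EHN}, where it describes methods that cannot exploit smoothness beyond a fixed level. We know of no previous result showing that a relative-error criterion causes saturation.

Section~\ref{sec:pre} contains two lemmas on scalar sequences. Section~\ref{sec:main} proves the upper bounds and their sharpness, and analyzes the modified algorithm. Section~\ref{sec:part} specializes the results to classical splitting methods, and Section~\ref{sec:conc} concludes.

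\section{Preliminaries}\label{sec:pre}
Our terminology is that of \cite{BCbook}. For a bounded, self-adjoint and strongly positive operator $S$, we write $\|x\|_S^2=\scal{x}{Sx}$. An operator $F$ is $\beta$-cocoercive with respect to $S$ if $\scal{Fx-Fy}{x-y}\ge\beta\|Fx-Fy\|_{S^{-1}}^2$ for all $x$ and $y$. It is $\zeta$-Lipschitz with respect to $S$ if $\|Fx-Fy\|_{S^{-1}}\le\zeta\|x-y\|_S$ for all $x$ and $y$. By Minty's theorem, $J\colon\HH\to\HH$ is the resolvent of a maximally monotone operator if and only if $2J-\id$ is nonexpansive.

The first lemma yields our polynomial upper bounds.

\begin{lem}\label{lem:rec}
Let $\kappa>0$, $\mu>0$ and $K\ge1$. Let $(X_n)$, $(Y_n)$, $(\eta_n)$ and $(\varphi_n)$ be nonnegative sequences such that $Y_0=0$ and, for every $n\in\N$,
\begin{align}
X_{n+1}^2&\le X_n^2-\mu\eta_n^2,\label{eq:rec1}\\
Y_{n+1}^2+\kappa X_{n+1}^2&\le Y_n^2+2Y_n\eta_n+K\eta_n^2+2\kappa X_{n+1}\varphi_{n+1}.\label{eq:rec2}
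\end{align}
Set $a=\kappa\mu/(2+2\kappa\mu)$. Then $X_n\le n^{-a}\big(\sqrt{2K}X_0+2\sum_{k=1}^nk^{a-1}\varphi_k\big)$ for every $n\ge1$.
\end{lem}

\begin{proof}
Set $p=1-2a=1/(1+\kappa\mu)$, $t_n=n+1+p(K-1)$ and $E_n=Y_n^2+\kappa t_nX_n^2/(1-p)$. Multiply \eqref{eq:rec1} by $m_n=\kappa(t_n+p)/(1-p)$ and add \eqref{eq:rec2}. Since $\mu m_n=K+(n+1)/p$, we get
\begin{align*}
E_{n+1}&\le Y_n^2+2Y_n\eta_n-\frac{n+1}{p}\eta_n^2+m_nX_n^2+2\kappa X_{n+1}\varphi_{n+1}\\
&\le\Big(1+\frac p{n+1}\Big)E_n+2\varphi_{n+1}\sqrt{\frac{\kappa E_{n+1}}{n+1}}.
\end{align*}
Hence $\sqrt{E_{n+1}}\le\sqrt{(1+p/(n+1))E_n}+2\varphi_{n+1}\sqrt{\kappa/(n+1)}$. As $\prod_{i=k+1}^n(1+p/i)\le(n/k)^p$ for $1\le k\le n$, it follows that
\[
\sqrt{E_n}\le n^{p/2}\Big(\sqrt{2E_0}+2\sqrt\kappa\sum_{k=1}^nk^{a-1}\varphi_k\Big).
\]
It remains to use $\kappa nX_n^2\le(1-p)E_n$ and $(1-p)E_0\le\kappa KX_0^2$.
\end{proof}

The second lemma yields the logarithmic lower bounds. It adapts the classical asymptotics of trigonometric series with regularly varying coefficients \cite[Chapter~V]{Zyg}. Given $b>0$, set
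\begin{equation}\label{eq:s}
s(t)=t^{-1/2}\big(\log(t+1)\big)^{-b-1/2},\qquad s_0=0,\qquad(\forall n\ge1)\quad s_n=s(n).
\end{equation}
The function $s$ is decreasing, $s_{n+1}/s_n\to1$, and
\begin{equation}\label{eq:sprop}
\sum_{k\ge n}s_k^2\sim\frac{(\log n)^{-2b}}{2b},\qquad \frac{s(\sqrt n)^2}{\sqrt n}\sim2\cdot4^bs_n^2.
\end{equation}

\begin{lem}\label{lem:osc}
Let $\varsigma>0$ and let $\lambda,\chi\colon[0,\omega_0]\to\mathbb C$ be continuous. Suppose that $|\lambda|\le1$ and that $\lambda(\omega)=\exp(-i\omega-\varsigma\omega^2/2+o(\omega^2))$ as $\omega\to0$. Set $H_{-1}=0$, $H_n=\sum_{k=0}^ns_k\lambda^{n-k}$ and $D_n=H_n-H_{n-1}$. Then
\[
\liminf_{n\to\infty}\frac1{s_n^2}\int_0^{\omega_0}\big(\re(\chi D_n)\big)^2\ge\frac{\pi4^b}{2\varsigma}|\chi(0)|^2,
\qquad
\liminf_{n\to\infty}\frac1{s_n^2}\int_0^{\omega_0}|\chi D_n|^2\ge\frac{\pi4^b}{\varsigma}|\chi(0)|^2.
\]
\end{lem}

\begin{proof}
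Fix a compact interval $I\subset\,]0,+\infty[$. Set $m=\sqrt n$ and $\omega=u/m$ with $u\in I$. All the limits below are uniform in $u$.

Let $K\ge1$. For $k\le Km$, we have $\lambda(\omega)^{n-1-k}=e^{-ium-\varsigma u^2/2}e^{iuk/m}(1+o(1))$. The functions $t\mapsto s(\lceil mt\rceil)/s(m)$ converge pointwise to $t^{-1/2}$. They are bounded by $t^{-1/2}(1+2\log(1/t))^{b+1/2}$ on $]0,1]$ and by $1$ on $[1,K]$, so they converge in $L^1(0,K)$. Therefore
\[
\frac1{m\,s(m)}\sum_{k\le Km}s_k\lambda(\omega)^{n-1-k}=e^{-ium-\varsigma u^2/2}\int_0^Kt^{-1/2}e^{iut}\,dt+o(1).
\]
By Abel summation, the remaining part of $H_{n-1}(\omega)$ has modulus at most
\[
\frac{2s(Km)}{|1-\lambda(\omega)|}\sim\frac{2m\,s(m)}{u\sqrt K}.
\]
Now $K$ is arbitrary, $D_n=(\lambda-1)H_{n-1}+s_n$ and $s_n=o(s(m))$. Thus
\[
\frac{D_n(u/m)}{s(m)}=e^{-ium}\Psi(u)+o(1),\quad\text{where}\quad\Psi(u)=-iue^{-\varsigma u^2/2}\int_0^{\infty}t^{-1/2}e^{iut}\,dt.
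\]
The Fresnel integral gives $|\Psi(u)|^2=\pi ue^{-\varsigma u^2}$. By the Riemann--Lebesgue lemma and \eqref{eq:sprop},
\[
\frac1{s_n^2}\int_{I/m}\big(\re(\chi D_n)\big)^2\to4^b|\chi(0)|^2\int_I\pi ue^{-\varsigma u^2}\,du.
\]
Letting $I$ exhaust $]0,+\infty[$ proves the first inequality. Applying it to $\chi$ and to $i\chi$ proves the second.
\end{proof}

\section{Saturation of inexact warped resolvent iterations}\label{sec:main}
We consider \cite[Algorithm~3.8]{MR} with a constant step-size, in the whole range covered by \cite[Theorem~3.10]{MR}.

\begin{asume}\label{as:main}
In the context of Problem~\ref{pro:main}, let $S$ be bounded, self-adjoint and strongly positive, and let $\gamma>0$, $\sigma\ge0$ and $\zeta\ge0$.
\begin{enumerate}
\item $C$ is $\beta$-cocoercive with respect to $S$. We set $\varepsilon=\gamma/(2\beta)$, and we allow $\varepsilon=0$ if $C=0$.
\item For every $n\in\N$, $M_n\colon\HH\to\HH$ is a possibly nonlinear operator such that $\gamma(M_n+C)-S$ is $\zeta$-Lipschitz with respect to $S$.
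\item The number $\rho=\zeta+\gamma\sigma$ satisfies $0<\rho^2<1-\varepsilon$.
\end{enumerate}
\end{asume}

\begin{algo}\label{alg:main}
Under Assumption~\ref{as:main}, let $x_0\in\HH$ and iterate
\begin{equation}
(\forall n\in\N)\quad\left\lfloor\begin{array}{l}
\text{find }(w_n,v_n)\in\gra A\text{ such that}\\
\quad\|v_n+Cw_n+M_nw_n-M_nx_n\|_{S^{-1}}\le\sigma\|w_n-x_n\|_S,\\
x_{n+1}=x_n-\gamma S^{-1}(v_n+Cx_n).
\end{array}\right.
\end{equation}
\end{algo}

Throughout, $(\hat x_n)_{n\in\N}$ is given by \eqref{eq:exact} and $x^*$ is the projection of $x_0$ onto $\mathcal S$ for $\|\cdot\|_S$.

\begin{rem}[Normal form]\label{rem:normal}
\leavevmode
\begin{enumerate}
\item Endow $\HH$ with the scalar product induced by $S$ and move the origin to $x^*$. Replace $A$ by $\gamma S^{-1}(A(x^*+\cdot)+Cx^*)$ and $C$ by $\gamma S^{-1}(C(x^*+\cdot)-Cx^*)$. We are then in the case $S=\id$, $\gamma=1$ and $x^*=0$, with the same $\varepsilon$ and $\rho$. The graph of $A$ is linear, $C$ is linear, and $\|Cx\|^2\le2\varepsilon\scal{Cx}{x}$. The proofs of this section use this normal form and the linear operators
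\[
J=(\id+A)^{-1},\qquad G=J(\id-C),\qquad T=\id-G.
\]
In particular, $\hat x_n=G^nx_0$.
\item Set $e_n=w_n-x_{n+1}$ and $N_n=M_n+C-\id$. The vector tested in Algorithm~\ref{alg:main} equals $e_n-(N_nx_n-N_nw_n)$, and $w_n+v_n=x_n-Cx_n+e_n$. Hence
\begin{equation}\label{eq:run}
x_{n+1}=Gx_n-(\id-J)e_n,\qquad w_n=x_{n+1}+e_n,\qquad\|e_n\|\le\rho\|w_n-x_n\|.
\end{equation}
We call a solution of \eqref{eq:run} a \emph{run}. Conversely, every run is generated by Algorithm~\ref{alg:main}. It suffices to take $v_n=x_n-Cx_n-x_{n+1}$ and a linear $N_n$ of norm at most $\zeta$ with $N_n(x_n-w_n)=(\zeta/\rho)e_n$. Our lower bounds therefore hold however $\rho$ is split between $\zeta$ and $\gamma\sigma$. In particular, they hold without warping.
\end{enumerate}
\end{rem}

\begin{prop}\label{prop:basic}
In the normal form, set $\mu=(1-\varepsilon-\rho^2)/\rho^2$. Then the following hold.
\begin{enumerate}
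\item\label{b1} If $(w,v)\in\gra A$, $(x,q)\in\HH^2$ and $x_+=x-v-Cq$, then
\[
\|x_+\|^2\le\|x\|^2-\|w-x\|^2+\|w-x_+\|^2+\varepsilon\|w-q\|^2.
\]
\item\label{b2} Every run satisfies $\|x_{n+1}\|^2\le\|x_n\|^2-\mu\|e_n\|^2$.
\item\label{b3} For every $x\in\HH$, $\|Gx\|^2\le\|x\|^2-(1-\varepsilon)\|Tx\|^2$. Moreover, $\|G^nT\|^2\le1/((1-\varepsilon)(n+1))$ and $\hat x_n\to0$.
\item\label{b4} Suppose that $\varepsilon>0$ and set $R=\id-J-(1-\varepsilon)T$. Then $\|G^nR\|^2\le2\varepsilon\|G^nT\|$ and, for every finite family $(f_m)$ in $\HH$,
\[
\Big\|\sum_mG^mRf_m\Big\|^2\le\varepsilon\sum_m\|f_m\|^2,\qquad
\Big\|\sum_mG^mTf_m\Big\|^2\le\frac1{1-\varepsilon}\sum_m\|f_m\|^2.
\]
\end{enumerate}
\end{prop}

\begin{proof}
\eqref{b1} This is the usual estimate of \cite{SS}. We have
\[
\|x\|^2-\|x_+\|^2=2\scal{v+Cq}{w}+\|w-x\|^2-\|w-x_+\|^2
\]
and $\scal vw\ge0$. If $\varepsilon>0$, then $2\scal{Cq}{w}\ge\|Cq\|^2/\varepsilon+2\scal{Cq}{w-q}\ge-\varepsilon\|w-q\|^2$. If $\varepsilon=0$, then $C=0$.

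\eqref{b2} Take $q=x=x_n$ in \eqref{b1}.

\eqref{b3} Taking $q=x$ and $w=x_+=Gx$ gives the first inequality. Sum it along $(G^kx)_{k\le n}$ and use that $\|TG^kx\|$ is nonincreasing in $k$ to get the second. Finally, $x_0$ is orthogonal to $\mathcal S=\ker T$, which equals $\ker T^*$ because $\|G\|\le1$. Thus $x_0\in\overline{\ran T}$ and $G^nx_0\to0$.

\eqref{b4} The operators $2J-\id$ and $\id-C/\varepsilon$ have norm at most one, and so do their adjoints. Let $z\in\HH$, and set $z_1=z-J^*z$ and $z_2=C^*J^*z$. Then
\[
\|J^*z\|^2\le\|z\|^2-\|z_1\|^2,\qquad\|G^*z\|^2\le\|J^*z\|^2-\frac{1-\varepsilon}{\varepsilon}\|z_2\|^2.
\]
Since $T^*z=z_1+z_2$ and $R^*z=\varepsilon z_1-(1-\varepsilon)z_2$, we obtain
\begin{equation}\label{eq:dual}
\frac1\varepsilon\|R^*z\|^2+(1-\varepsilon)\|T^*z\|^2=\|z_1\|^2+\frac{1-\varepsilon}\varepsilon\|z_2\|^2\le\|z\|^2-\|G^*z\|^2.
\end{equation}
The right-hand side is at most $2\|z\|\|T^*z\|$. Taking $z=(G^*)^nu$ therefore gives the bound on $\|G^nR\|$. Summing \eqref{eq:dual} along $((G^*)^mu)_{m\in\N}$ gives the adjoint forms of the other two bounds.
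\end{proof}

\subsection{Polynomial saturation without a cocoercive term}
When $C=0$, the inexact error is bounded by a weighted mean of the exact errors.

\begin{teo}\label{teo:poly}
Under Assumption~\ref{as:main}, suppose that $C=0$ and set $a=(1-\rho^2)/2$. Then every sequence generated by Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:hardy}
(\forall n\ge1)\quad\|x_n-x^*\|_S\le\frac2{n^a}\Big(\|x_0-x^*\|_S+\sum_{k=1}^nk^{a-1}\|\hat x_k-x^*\|_S\Big).
\end{equation}
In particular, if $\|\hat x_n-x^*\|=O(n^{-b})$ with $0<b\ne a$, then $\|x_n-x^*\|=O(n^{-\min\{a,b\}})$.
\end{teo}

\begin{proof}
Take $\varepsilon=0$. Here $G=J$ and $T=\id-J$. By \eqref{eq:run}, $x_n=\hat x_n+Tz_n$, where $z_0=0$ and $z_{n+1}=Jz_n-e_n$. Set $X_n=\|x_n\|$, $Y_n=\|Jz_n\|$, $\eta_n=\|e_n\|$ and $\varphi_n=\|\hat x_n\|$. Proposition~\ref{prop:basic}\eqref{b3} yields
\[
Y_{n+1}^2+X_{n+1}^2-2X_{n+1}\varphi_{n+1}\le\|Jz_{n+1}\|^2+\|Tz_{n+1}\|^2\le\|z_{n+1}\|^2\le(Y_n+\eta_n)^2.
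\]
In view of Proposition~\ref{prop:basic}\eqref{b2}, Lemma~\ref{lem:rec} applies with $\kappa=K=1$ and $\mu=(1-\rho^2)/\rho^2$.
\end{proof}

For a large class of skew operators, no amount of smoothness improves the exponent.

\begin{teo}\label{teo:polylow}
In the normal form, suppose that $C=0$ and that $A$ is bounded and skew-adjoint. Suppose that the spectrum of $A^*A$ contains a sequence that decreases strictly to $0$ and whose consecutive ratios tend to $1$. Let $x_0\in\ran A\setminus\{0\}$ and let $(1-\rho^2)/2<b<(1+\rho^2)/2$. Then there is a run starting at $x_0$ such that $n^b\|x_n\|$ has a positive limit.
\end{teo}

\begin{proof}
Set $p=\rho^2$, $q=(1+p)/2-b\in\,]0,p[$ and $\Lambda=T^*T$. We have $T=AJ$, $J^*J=\id-\Lambda$ and $A^2=-\Lambda(\id-\Lambda)^{-1}$, and all these operators commute. The spectrum of $\Lambda$ contains a strictly decreasing sequence $t_j\to0$ with $t_{j+1}/t_j\to1$. Let $E$ be the spectral measure of $\Lambda$. Choose disjoint open intervals $I_j\ni t_j$ and unit vectors $\phi_j\in\ran E(I_j)$. Write $x_0=Tz$ with $z\perp\ker T$, and set
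\[
y=E(]t_{m-1},1])Jz+\sum_{j\ge m}(t_j^p-t_{j+1}^p)^{1/2}\phi_j,\qquad e_0=Jz-y.
\]
As $m\to\infty$, $e_0\to0$ and $w_0-x_0=Je_0-Tx_0\to-Tx_0\ne0$. We fix $m$ so large that the inequality in \eqref{eq:run} holds for $n=0$. Then $x_1=Ty$.

Let $\nu=\scal{E(\cdot)y}{y}$. For $j\ge m$ and $t_{j+1}\le t<t_j$, we have $t_{j+2}^p\le\nu([0,t])\le t_j^p$. Hence $\nu([0,t])\sim t^p$ as $t\to0$. Integration by parts and the substitution $t=u/n$ give
\begin{equation}\label{eq:abel}
(\forall k\in\{0,1,2\})\quad\int t^k(1-t)^n\,d\nu(t)\sim p\,\Gamma(p+k)\,n^{-p-k}.
\end{equation}

Let $n_0\ge1$. Set $\delta_n=0$ for $n<n_0$ and $\delta_n=q/n$ otherwise. Set $c_0=1$ and, for $n\ge1$,
\[
c_n=(1+\delta_n)c_{n-1},\qquad e_n=-\delta_nc_{n-1}J^ny.
\]
The equalities in \eqref{eq:run} give $x_{n+1}=c_nTJ^ny$ and $w_n-x_n=-c_{n-1}J^{n+1}(A^2+\delta_n\id)y$. Thus, for $n\ge n_0$,
\[
\frac{\|w_n-x_n\|^2}{\|e_n\|^2}=\frac{\int(1-t)^{n-1}\big(t-q(1-t)/n\big)^2d\nu(t)}{(q/n)^2\int(1-t)^n\,d\nu(t)}.
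\]
The right-hand side does not depend on $n_0$. By \eqref{eq:abel}, it tends to $(p+(p-q)^2)/q^2>1/\rho^2$. For $n_0$ large, we have therefore defined a run. Finally, $c_n/n^q$ has a positive limit and $\|x_{n+1}\|^2=c_n^2\int t(1-t)^nd\nu(t)$, so the claim follows from \eqref{eq:abel}.
\end{proof}

\subsection{Logarithmic saturation with a cocoercive term}
When $C\ne0$, the errors no longer enter through $\ran T$. For the additional part $R$, Proposition~\ref{prop:basic} gives only $\|G^nR\|=O(n^{-1/4})$, and this changes the scale of the rates. Note that $4^\vartheta=1+\mu/\varepsilon$, so that $\vartheta>0$ is equivalent to the step-size condition $\varepsilon+\rho^2<1$.

\begin{teo}\label{teo:log}
Under Assumption~\ref{as:main} with $\varepsilon>0$, let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main}. Then $x_n\to x^*$. Moreover, let $0<b<\vartheta$ and $r>0$, and suppose that $\|\hat x_n-x^*\|_S\le r(\log(n+2))^{-b}$ for every $n\in\N$. Then
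\[
(\forall n\in\N)\quad\|x_n-x^*\|_S\le c\,r\,(\log(n+2))^{-b},
\]
where $c$ depends only on $\varepsilon$, $\rho$ and $b$.
\end{teo}

\begin{proof}
Set $F_n=\|x_n\|^2$ and fix $\eta\in\,]0,1/2[$. Set $k_1=\lfloor n^{1/2-\eta}\rfloor$ and $k_2=\lfloor n^{1-\eta}\rfloor$, where $n$ is so large that $2\le k_1\le k_2\le n/2$. By \eqref{eq:run},
\[
x_n=\hat x_n-\sum_{k<n}G^{n-1-k}Re_k-(1-\varepsilon)\sum_{k<n}G^{n-1-k}Te_k.
\]
We split the first sum at $k_1$ and the second at $k_2$. For $k\le n/2$, Proposition~\ref{prop:basic} gives $\|G^{n-1-k}R\|=O(n^{-1/4})$ and $\|G^{n-1-k}T\|=O(n^{-1/2})$. It also gives, for $m\le n$,
\[
\sum_{k<m}\|e_k\|\le\sqrt{\frac{mF_0}\mu},\qquad\sum_{m\le k<n}\|e_k\|^2\le\frac{F_m-F_n}\mu.
\]
The initial parts of both sums are therefore $O(n^{-\eta/2})\|x_0\|$. Bounding the final parts with Proposition~\ref{prop:basic}\eqref{b4}, we obtain
\begin{equation}\label{eq:key}
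\sqrt{F_n}\le\sqrt{\frac\varepsilon\mu(F_{k_1}-F_n)}+\sqrt{\frac1\mu(F_{k_2}-F_n)}+\|\hat x_n\|+c_1n^{-\eta/2}\|x_0\|,
\end{equation}
with $c_1=c_1(\varepsilon,\rho)$. Since $(F_n)$ converges and $\hat x_n\to0$, this shows that $x_n\to0$.

For the rate, we may assume that $r=1$. Since $b<\vartheta$, there is $\delta>0$ such that $P=(1+\delta)\varepsilon/\mu$ satisfies $4^bP<1+P$. Set $Q=2(1+1/\delta)/\mu$ and then choose $\eta$ so small that
\[
\kappa:=\frac{P(1/2-\eta)^{-2b}+Q(1-\eta)^{-2b}}{1+P+Q}<1.
\]
Squaring \eqref{eq:key} and using Young's inequality gives
\[
(1+P+Q)F_n\le PF_{k_1}+QF_{k_2}+c_2(\log n)^{-2b}.
\]
Set $\Phi_n=(\log n)^{2b}F_n$. Since $\log k_1/\log n\to1/2-\eta$ and $\log k_2/\log n\to1-\eta$, there is $n_1$ such that
\[
(\forall n>n_1)\quad\Phi_n\le\frac{1+\kappa}2\max\{\Phi_{k_1},\Phi_{k_2}\}+c_2.
\]
Here $c_2$ and $n_1$ depend only on $(\varepsilon,\rho,b)$. By induction, $\Phi_n\le\max\{(\log n_1)^{2b}F_0,\,2c_2/(1-\kappa)\}$ for all $n\ge2$. As $F_1\le F_0\le(\log2)^{-2b}$, the proof is complete.
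\end{proof}

The threshold $\vartheta$ is exact for all admissible parameters.

\begin{teo}\label{teo:loglow}
Let $\varepsilon>0$ and $\rho>0$ satisfy $\varepsilon+\rho^2<1$. There is an instance of Problem~\ref{pro:main} in normal form, with $\mathcal S=\{0\}$, that has the following property. For every $b>\vartheta$, there is a run with collinear errors $(e_n)_{n\in\N}$ such that
\[
(\forall n\in\N)\quad\hat x_n=2^{-n}x_0\qquad\text{and}\qquad\liminf_{n\to\infty}\,(\log n)^b\|x_n\|>0.
\]
\end{teo}

\begin{proof}
\emph{Step 1: the operators.} Let $\HH_0=\R\times L^2(0,+\infty)$, and let $U_t$ be the right shift by $t$ on $L^2(0,+\infty)$. Set
\[
\ell=2(1-\varepsilon),\qquad j=\frac{1-\varepsilon}{1+\varepsilon},\qquad d=\frac{2\sqrt\varepsilon}{1+\varepsilon}=(1+j)\sqrt\varepsilon,
\]
and define
\[
V(\alpha,f)=\big((2j-1)\alpha,\;U_\ell f-d\alpha1_{[0,\ell]}\big),\qquad
W(\alpha,f)=\big(-j\alpha,\;U_1f+d\alpha1_{[0,1]}\big).
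\]
These are isometries, because $(2j-1)^2+\ell d^2=j^2+d^2=1$. Hence $J=(\id+V)/2$ is the resolvent of a maximally monotone operator $A$ with linear graph, and $C=\varepsilon(\id-W)$ satisfies $\|Cx\|^2=2\varepsilon\scal{Cx}x$.

Both $J$ and $\id-C$ multiply the scalar component by $j$. On $\{0\}\times L^2(0,+\infty)$, the operator $G$ multiplies the Fourier transform $\mathcal Ff(\omega)=\int f(t)e^{-i\omega t}dt$ by
\[
\lambda(\omega)=\frac{1+e^{-i\ell\omega}}2\,\big(1-\varepsilon+\varepsilon e^{-i\omega}\big).
\]
This is the Fourier transform of a probability measure with mean $\ell/2+\varepsilon=1$ and variance $\ell^2/4+\varepsilon(1-\varepsilon)=1-\varepsilon$. So $\lambda$ satisfies the hypotheses of Lemma~\ref{lem:osc} with $\varsigma=1-\varepsilon$. Since $j^2\neq1$ and $\lambda\ne1$ almost everywhere, $\ker T=\{0\}$.

Let $\psi_J$ and $\psi_G$ be the second components of $J(1,0)$ and $G(1,0)$. They have compact support, and
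\begin{equation}\label{eq:mass}
\int\psi_J=-(1-\varepsilon)d,\qquad\int\psi_G=\varepsilon d-j(1-\varepsilon)d.
\end{equation}

\emph{Step 2: the errors.} With $(s_n)$ as in \eqref{eq:s}, set
\[
e_n=(\eta_n,0),\qquad\eta_n=\frac{j^2s_n-s_{n+1}}{1-j}\sim-(1+j)s_n.
\]
Starting from $0\in\HH_0$, the equalities in \eqref{eq:run} give $x_n=(s_n,f_n)$, where
\[
\mathcal Ff_{n+1}=\lambda\,\mathcal Ff_n+s_n\mathcal F\psi_0+s_{n+1}\mathcal F\psi_1,\qquad
\psi_0=\psi_G+\frac{j^2\psi_J}{1-j},\qquad\psi_1=-\frac{\psi_J}{1-j}.
\]
In the notation of Lemma~\ref{lem:osc}, $\mathcal Ff_n=H_{n-1}\mathcal F\psi_0+H_n\mathcal F\psi_1$. Since $D_{n+1}=\lambda D_n+s_{n+1}-s_n$, we get
\[
\mathcal F(f_{n+1}-f_n)=\chi D_n+(s_{n+1}-s_n)\mathcal F\psi_1,\qquad\text{where }\chi=\mathcal F\psi_0+\lambda\,\mathcal F\psi_1.
\]
By \eqref{eq:mass}, $\chi(0)=\int\psi_G-(1+j)\int\psi_J=d$. For real $f$, Plancherel's formula reads $\|f\|^2=\pi^{-1}\int_0^\infty|\mathcal Ff|^2$. As $s_{n+1}-s_n=o(s_n)$, Lemma~\ref{lem:osc} yields
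\[
\liminf_{n\to\infty}\frac{\|f_{n+1}-f_n\|^2}{\eta_n^2}\ge\frac{4^bd^2}{(1-\varepsilon)(1+j)^2}=\frac{4^b\varepsilon}{1-\varepsilon}>\frac{1-\rho^2}{\rho^2}.
\]
The strict inequality is precisely $b>\vartheta$. Now $w_n-x_n=(\eta_n+s_{n+1}-s_n,\,f_{n+1}-f_n)$, so
\[
\liminf_{n\to\infty}\frac{\|w_n-x_n\|^2}{\|e_n\|^2}>\frac1{\rho^2}.
\]
Thus the inequality in \eqref{eq:run} holds from some index $n_0$ on.

\emph{Step 3: the first iterations.} Let $\HH=\R\times\HH_0$, with $A=\id$ and $C=0$ on the new coordinate. Start from $(t_0,0)$ and make no error in that coordinate. This adds $4^{-n-1}t_0^2$ to $\|w_n-x_n\|^2$. For $t_0$ large, \eqref{eq:run} therefore holds for $n<n_0$ as well. The exact iterates are $2^{-n}(t_0,0)$. On the other hand, Proposition~\ref{prop:basic}\eqref{b2} and \eqref{eq:sprop} give
\[
\|x_n\|^2\ge\mu\sum_{k\ge n}\eta_k^2\sim\frac{\mu(1+j)^2}{2b}(\log n)^{-2b}.\qedhere
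\]
\end{proof}

\begin{rem}
\leavevmode
\begin{enumerate}
\item The construction has an informal interpretation. The errors emit a wave at the origin, and $G$ transports and diffuses it. A wave of length $m$ survives for about $m^2$ iterations. While it moves, the relative criterion permits errors, and these emit a new wave of length $m^2$. The amplitude thus loses only a constant factor each time $n$ is squared.
\item In finite dimension, metric subregularity holds and the rate is eventually linear \cite[Theorem~3.13]{MR}. The slow phase can nevertheless be arbitrarily long. Compressing $J$ and $C$ to the span of $\{x_n,Cx_n,e_n\}_{n\le N}$ preserves the hypotheses, the identity $Gx_0=x_0/2$ and the first $N$ steps of the run. This span has dimension at most $2N+3$.
\item No comparison of this kind holds for general nonlinear operators. Let $C=0$ and $A=\partial f$, where $f\colon\R\to[0,+\infty[$ is convex and $f(x)=x$ for $x\ge0$. From $x_0=1/2$, the exact iteration reaches $0$ in one step. The admissible pair $(w_0,v_0)=(0,(1+\rho)/2)$ leads instead to $x_1=-\rho/2$, in a region where $f$ can be as flat as we wish.
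\end{enumerate}
\end{rem}

\subsection{Recovering polynomial rates}
In Algorithm~\ref{alg:main}, $A$ is evaluated along $(w_n)$ and $C$ along $(x_n)$. We now evaluate both along $(w_n)$. The freedom to choose the point of the forward evaluation is already present in \cite[Theorem~4.12]{Comb}. The choice below makes the errors enter through their successive differences, as in noise shaping for quantization \cite{DD}.

\begin{algo}\label{alg:fix}
With $S$, $\gamma$, $\varepsilon$ and $\rho$ as in Assumption~\ref{as:main}, let $w_{-1}=x_0\in\HH$ and iterate
\begin{equation}
(\forall n\in\N)\quad\left\lfloor\begin{array}{l}
\text{find }(w_n,v_n)\in\gra A\text{ such that}\\
\quad\|\gamma(v_n+Cw_{n-1})+S(w_n-x_n)\|_{S^{-1}}\le\rho\|w_n-x_n\|_S,\\
x_{n+1}=x_n-\gamma S^{-1}(v_n+Cw_{n-1}).
\end{array}\right.
\end{equation}
\end{algo}

This scheme uses one evaluation of $C$ per iteration. It reduces to \eqref{eq:exact} when the resolvents are exact.

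\begin{teo}\label{teo:fix}
Suppose that $\Delta=1-\rho^2-\varepsilon(1+\rho)^2>0$, and let
\[
0<a<\frac12\cdot\frac{(1-\varepsilon)\Delta}{(1-\varepsilon)\Delta+\rho^2}.
\]
Then every sequence generated by Algorithm~\ref{alg:fix} satisfies \eqref{eq:hardy}, with the factor $2$ replaced by a constant that depends only on $\varepsilon$, $\rho$ and $a$.
\end{teo}

\begin{proof}
Set $e_n=w_n-x_{n+1}$ for $n\ge-1$, so that $e_{-1}=0$. Set
\[
\eta_n=\|e_n\|,\qquad\theta=\frac{\varepsilon(1+\rho)}\rho,\qquad X_n^2=\|x_n\|^2+\theta\eta_{n-1}^2.
\]
Since $w_{n-1}=x_n+e_{n-1}$, we have $\varepsilon\|w_n-w_{n-1}\|^2\le\varepsilon(1+\rho)\|w_n-x_n\|^2+\theta\eta_{n-1}^2$. We also have $\eta_n\le\rho\|w_n-x_n\|$. Proposition~\ref{prop:basic}\eqref{b1} with $q=w_{n-1}$ therefore gives
\begin{equation}\label{eq:fejer2}
X_{n+1}^2\le X_n^2-\Delta\|w_n-x_n\|^2\le X_n^2-\mu'\eta_n^2,\qquad\text{where }\mu'=\Delta/\rho^2.
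\end{equation}

Next, $w_n=J(x_n-Cw_{n-1}+e_n)=Gw_{n-1}+J(e_n-e_{n-1})$. Equivalently,
\[
w_n-Je_n=G(w_{n-1}-Je_{n-1})-TJe_{n-1}.
\]
By induction, $x_{n+1}+(\id-J)e_n=\hat x_{n+1}+Tz_n$, where $z_0=0$ and $z_{n+1}=Gz_n-Je_n$. Consequently,
\begin{equation}\label{eq:Tz}
\|Tz_n\|\ge X_{n+1}-(1+\sqrt\theta)\eta_n-\|\hat x_{n+1}\|.
\end{equation}
Set $Y_n=\|z_n\|$. By Proposition~\ref{prop:basic}\eqref{b3},
\[
Y_{n+1}^2+(1-\varepsilon)\|Tz_n\|^2\le(Y_n+\eta_n)^2.
\]
The condition on $a$ means that $a=\kappa\mu'/(2+2\kappa\mu')$ for some $\kappa\in\,]0,1-\varepsilon[$. For $X,B\ge0$, we have $\max\{X-B,0\}^2\ge X^2-2XB$. Hence \eqref{eq:Tz} and Young's inequality provide $K=K(\varepsilon,\rho,a)\ge1$ such that
\[
(1-\varepsilon)\|Tz_n\|^2\ge\kappa X_{n+1}^2-(K-1)\eta_n^2-2X_{n+1}\|\hat x_{n+1}\|.
\]
Thus \eqref{eq:rec2} holds with $\varphi_n=\|\hat x_n\|/\kappa$, and Lemma~\ref{lem:rec} applies with $\mu'$ in place of $\mu$.
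\end{proof}

\begin{rem}
The condition $\Delta>0$ reads $\gamma<2\beta(1-\rho)/(1+\rho)$. As $\rho\to0$, it approaches the usual range $\gamma<2\beta$, and the bound on $a$ tends to $1/2$.

The modification also preserves weak convergence for nonlinear $A$ and $C$. Indeed, \eqref{eq:fejer2} uses only monotonicity and cocoercivity, and it holds with any solution as the origin. It implies that $\|x_n-z\|$ converges for every $z\in\mathcal S$, that $w_n-x_n\to0$, and that $v_n+Cw_n\to0$. One concludes with \cite[Proposition~20.38 and Lemma~2.47]{BCbook}.
\end{rem}

\section{Particular cases}\label{sec:part}
We now apply the results to the splitting methods of \cite[Section~4]{MR} with affine data.

\subsection{Tseng and Chambolle--Pock with error}\label{sec:CP}
The inexact version of Tseng's method \cite{Tseng} for $0\in Ax+Dx$, with $D$ monotone and $\zeta_D$-Lipschitz, is Algorithm~\ref{alg:main} applied to $A+D$ with $C=0$, $S=\id$ and $M_n=\id/\gamma-D$. Theorem~\ref{teo:poly} applies with $\rho=\gamma(\zeta_D+\sigma)$, and $(\hat x_n)$ is the proximal point sequence of $A+D$. In contrast, the inexact FB method falls under Theorem~\ref{teo:loglow}, with $\rho=\gamma\sigma$.

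Next, consider a consistent linear equation $Lx=c$ and the operator $A(x,u)=(L^*u,c-Lx)$. The inexact Chambolle--Pock method \cite[Algorithm~4.11]{MR} corresponds to $C=0$, $\zeta=0$ and
\begin{equation}\label{eq:S}
S(x,u)=\Big(x-\gamma L^*u,\;\frac\gamma\tau u-\gamma Lx\Big),\qquad\gamma\tau\|L\|^2<1.
\end{equation}
In the normal form, $A$ is bounded and skew-adjoint. Each singular value $t$ of $L$ gives the eigenvalue $\gamma\tau t^2/(1-\gamma\tau t^2)$ of $A^*A$. The Radon transform from $L^2$ of the unit disc into its usual weighted data space has singular values $\sqrt{4\pi/(m+1)}$, $m\in\N$ \cite[Section~IV.3]{Nat}. Theorems~\ref{teo:poly} and~\ref{teo:polylow} therefore both apply.

Hence, for this operator, the worst-case exponent is exactly $(1-\gamma^2\sigma^2)/2$ whenever the initial error is a nonzero element of $\ran A$ in the normal form. This includes the starting points from which the exact method converges geometrically.

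\subsection{Condat--V\~u with error}
To minimize $f+g\circ L+h$ with $f$ quadratic, the tomography experiments in \cite[Section~5.2]{MR} use the scheme
\begin{equation}\label{eq:CV}
(\forall n\in\N)\quad\left\lfloor\begin{array}{l}
\text{find }p_n\text{ such that }x_{n+1}=x_n-\gamma\big(\nabla f(p_n)+\nabla h(x_n)+L^*u_n\big)\text{ satisfies}\\
\quad\|p_n-x_{n+1}\|\le\gamma\sigma\sqrt{1-\gamma\tau\|L\|^2}\,\|p_n-x_n\|,\\
u_{n+1}=\prox_{\tau g^*}\big(u_n+\tau L(p_n+x_{n+1}-x_n)\big).
\end{array}\right.
\end{equation}
By \cite[Proposition~4.7 and Remark~4.13]{MR}, this is an instance of Algorithm~\ref{alg:main} with the metric \eqref{eq:S} and $w_n=(p_n,u_{n+1})$. If $\nabla h$ is $(1/\beta)$-Lipschitz, then
\[
\rho=\gamma\sigma,\qquad\varepsilon=\frac{\gamma}{2\beta(1-\gamma\tau\|L\|^2)},\qquad\|e_n\|_S=\|p_n-x_{n+1}\|.
\]
Here the cocoercive operator is a gradient, only the primal step is inexact, and the test is stricter than in Algorithm~\ref{alg:main}. None of these restrictions prevents logarithmic saturation.

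\begin{teo}\label{teo:CV}
There are convex quadratic functions $f$ and $h$ with $1$-Lipschitz gradients, and an operator $L$ with $\|L\|=1/2$, such that the following holds for $g=\iota_{\{0\}}$, $\gamma=\tau=1$ and every $\sigma\in\,]0,1/\sqrt3[$. The only primal-dual solution is $0$, and there is a starting point from which
\begin{enumerate}
\item the exact method produces $2^{-n}(x_0,u_0)$;
\item some sequence generated by \eqref{eq:CV} satisfies $\liminf_{n}\,(\log n)^{\log_2(8/\sigma)}\|(x_n,u_n)\|>0$.
\end{enumerate}
\end{teo}

\begin{proof}
On $L^2(0,\pi/6)$, let $L$ be multiplication by $\sin\omega$. Let $\phi(\omega)=c_0\cos\omega$ have norm one, and set $f=h=\frac12\scal{\cdot}{\phi}^2$. Then $c_0^{-2}=\pi/12+\sqrt3/8$, so that $6<\pi c_0^2<7$. As $L=L^*$ is injective, $0$ is the only primal-dual solution.

Take $b=\log_2(8/\sigma)$ in \eqref{eq:s}. Set $\xi_0=u_0=0$ and
\begin{equation}\label{eq:wave}
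\xi_{n+1}=\xi_n-Lu_n+s_n\phi,\qquad u_{n+1}=u_n+L(2\xi_{n+1}-\xi_n).
\end{equation}
Define
\[
\theta_n=s_n+\scal{\xi_n+\xi_{n+1}}{\phi},\qquad x_n=\xi_n-\theta_n\phi,\qquad p_n=\xi_{n+1}+(\theta_{n+1}-\theta_n)\phi.
\]
Then $x_0=0$ and $\scal{x_n+p_n}{\phi}=\theta_{n+1}-\theta_n-s_n$. Moreover, $p_n+x_{n+1}-x_n=2\xi_{n+1}-\xi_n$. Hence the two equalities in \eqref{eq:CV} hold. To check the test, note that
\begin{equation}\label{eq:test}
\|p_n-x_{n+1}\|=|2\theta_{n+1}-\theta_n|,\qquad p_n-x_n=\xi_{n+1}-\xi_n+\theta_{n+1}\phi.
\end{equation}

Eliminating $u_n$ from \eqref{eq:wave} gives $\xi_0=\xi_1=0$ and
\[
\xi_{n+1}-2\cos^2\!\omega\;\xi_n+\cos^2\!\omega\;\xi_{n-1}=(s_n-s_{n-1})\phi.
\]
Set $\lambda(\omega)=e^{-i\omega}\cos\omega=(1+e^{-2i\omega})/2$. It satisfies the hypotheses of Lemma~\ref{lem:osc} with $\varsigma=1$, and $\re\lambda=|\lambda|^2=\cos^2\omega$. Since $H_n-2(\re\lambda)H_{n-1}+|\lambda|^2H_{n-2}=s_n-\bar\lambda s_{n-1}$, the solution of the recurrence is
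\[
\xi_{n+1}=\frac{c_0}{\cos\omega}\,\re(\lambda H_n).
\]
Lemma~\ref{lem:osc} with $\chi=c_0e^{-i\omega}$ now gives
\begin{equation}\label{eq:speed}
\liminf_{n\to\infty}\frac{\|\xi_{n+1}-\xi_n\|}{s_n}\ge2^b\sqrt{\frac{\pi c_0^2}2}>\frac{8\sqrt3}\sigma.
\end{equation}

On the other hand, $\scal{\xi_{n+1}}{\phi}=c_0^2\sum_{m=1}^{n}I_ms_{n+1-m}$, where
\[
I_m=\int_0^{\pi/6}\re\lambda^m=\frac\pi2\,2^{-m}-\int_{\pi/6}^{\pi/2}\re\lambda^m=O\big((\sqrt3/2)^m\big).
\]
As $\lambda/(1-\lambda)$ is purely imaginary, $\sum_{m\ge1}I_m=\pi/2$. The ratio $s_{n+1-m}/s_n$ tends to $1$ as $n\to\infty$ and is bounded by a polynomial in $m$. Dominated convergence yields $\theta_n/s_n\to1+\pi c_0^2\in\,]7,8[$.

By \eqref{eq:test} and \eqref{eq:speed}, for all large $n$,
\[
\sigma\frac{\sqrt3}2\|p_n-x_n\|\ge(12-4\sqrt3\,\sigma)s_n>8s_n>\|p_n-x_{n+1}\|>7s_n.
\]
So the test holds for all large $n$. As in Step~3 of the proof of Theorem~\ref{teo:loglow}, add a real primal coordinate $t$. Let it contribute $t^2/2$ to $f$ and nothing to $h$ or $L$, and update it exactly. If its initial value is large enough, the test holds for every $n$. Assertion (1) is then clear. Since $\varepsilon=2/3<1-\sigma^2$, assertion (2) follows from Proposition~\ref{prop:basic}\eqref{b2} and \eqref{eq:sprop}.
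\end{proof}

\begin{rem}
In this example, $\vartheta=\frac12\log_2((1-\sigma^2)/(2\sigma^2))$. By Theorems~\ref{teo:log} and~\ref{teo:CV}, the worst-case power of $1/\log n$ lies between $\log_2(1/\sigma)-1$ and $\log_2(1/\sigma)+3$.

Replacing $\nabla h(x_n)$ by $\nabla h(p_{n-1})$ in \eqref{eq:CV}, with $p_{-1}=x_0$, gives an instance of Algorithm~\ref{alg:fix}. For $\sigma<1/5$, Theorem~\ref{teo:fix} then guarantees a polynomial rate from the same point, for all admissible errors.
\end{rem}

\section{Conclusion}\label{sec:conc}
Without metric subregularity, a fixed relative tolerance limits the speed of the explicit inexact warped resolvent algorithm. On affine problems, the limit is polynomial with exponent $(1-\rho^2)/2$ if there is no cocoercive term. With such a term, it is logarithmic in the worst case, with exponent $\vartheta$. Evaluating the cocoercive operator at the previous uncorrected point removes the logarithmic regime.

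These statements concern the worst errors that the criterion accepts, and a particular inner solver may behave better. We have not decided the endpoint $b=\vartheta$, and we do not claim that the exponent in Theorem~\ref{teo:fix} is optimal.

\end{document}
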